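# A short proof of the characterization of the Shapley density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** García-Jurado, Méndez-Naya and Sánchez-Sellero (2004) showed that, for a fixed bin width and smoothing parameter, their Shapley estimator is the only density estimator that is constant on the bins and satisfies component efficiency and fairness. This note gives a simpler proof: a single induction, with no counting of components, no case distinction and no propagation of equalities along chains. We also derive their formula for the estimator by a standard argument. Finally, we prove their expansion of its mean integrated squared error as the bandwidth tends to zero, for densities that are bounded and integrable together with their first five derivatives.

**Key Words:** Density Estimation, Shapley Value, Component Efficiency, Fairness.

## 1 Introduction

Cooperative game theory often justifies an allocation rule by showing that no other rule has certain natural properties. García-Jurado, Méndez-Naya and Sánchez-Sellero (2004), henceforth GMS, brought this method to density estimation. They built a TU (transferable utility) game from a sample, used its Shapley value (Shapley (1953)) as an estimator, and characterized this estimator by component efficiency and fairness. Both properties go back to the work of Myerson (1977) on graphs, later extended to hypergraphs (Myerson (1980); van den Nouweland et al (1992)).

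The purpose of this note is to simplify the proof of that characterization, which we take as the main theorem of GMS. The usual proof of such a result is Myerson's: use induction on the number of links, and carry the equalities given by the axioms across each component (see Huettner (2026) for a recent version with spanning trees). In density estimation, however, fairness moves an observation instead of deleting it, so the number of links need not fall. The proof in GMS, the only earlier proof of their theorem that we know, therefore takes a counterexample with a maximal number of components. It treats separately an observation that is alone in its component, and then propagates an equality along chains of bins.

We keep the idea of an induction but dispense with these three steps. We count only the observations inside a given region, a number that always falls when one of them is moved away. We then apply component efficiency directly to the set where one estimator exceeds the other.

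Section 2 recalls the game and computes its Shapley value; the argument there is known, and we claim no improvement on it. Section 3 contains the new proof. In section 4 we prove the error expansion that GMS state without proof. No result of GMS is used in any of the proofs, and our theorems are numbered as theirs.

## 2 The game and its Shapley value

Fix $\delta>0$ and an integer $k\ge 0$, and put $h=\delta(k+\frac12)$. For $i\in\mathbb Z$, let $J_i=[\delta i,\delta(i+1))$ be the $i$-th bin and let $\bar J_i=\cup\{J_r \mid |r-i|\le k\}$. Given a sample $\mathbf X=X_1,\dots,X_m$, we call
$$W_l=\{i\in\mathbb Z\mid X_l\in\bar J_i\}$$
the *window* of $X_l$. If $X_l\in J_r$, then $W_l=\{r-k,\dots,r+k\}$. Windows are always counted with multiplicity, one for each observation.

In this notation, the game of GMS has player set $N=W_1\cup\dots\cup W_m$ and characteristic function
$$v=\frac1{m\delta}\sum_{l=1}^m u_l,$$
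where $u_l(S)=1$ if $S\cap W_l\ne\emptyset$ and $u_l(S)=0$ otherwise. The *Shapley estimator* $\hat f^S_{\mathbf X}$ equals the Shapley value $\phi_i(v)$ on $J_i$ if $i\in N$, and is zero on the other bins. We write $\hat f^S_{\mathbf X}(i)$ for its value on $J_i$, $n(r)$ for the number of observations in $J_r$, and $I_A$ for the indicator function of a set $A$.

**Theorem 1** *For every sample $\mathbf X$ and every $i\in\mathbb Z$,*
$$\hat f^S_{\mathbf X}(i)=\frac1{2mh}\sum_{l=1}^m I_{W_l}(i)=\frac1{m\delta}\sum_{|r-i|\le k}\frac{n(r)}{2k+1}.\tag{1}$$

**Proof.** The Shapley value is linear, distributes the worth of $N$, gives zero to null players and gives equal amounts to symmetric players (Shapley (1953)). In $u_l$, the players outside $W_l$ are null, the $2k+1$ players in $W_l$ are symmetric, and $u_l(N)=1$. Hence $\phi_i(u_l)=I_{W_l}(i)/(2k+1)$, and linearity gives the first equality for $i\in N$. For $i\notin N$ both of its sides are zero. The second equality groups the observations by bins. □

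This is the argument familiar from airport games (Littlechild and Owen (1973)). The same equal division arises in the museum pass game of Ginsburgh and Zang (2003), with visitors in place of observations and museums in place of bins.

## 3 A short proof of the axiomatic characterization

We first recall the definitions of GMS. A *$\delta$-estimator* associates with each sample $\mathbf X$ a density $\hat f_{\mathbf X}$ that takes a constant value $\hat f_{\mathbf X}(i)$ on each $J_i$. Thus $\hat f_{\mathbf X}(i)\ge0$ and $\sum_{i}\hat f_{\mathbf X}(i)=1/\delta$. Two integers are *directly connected* if some window contains both. The *components* of the sample are the connected components of the resulting graph on $\mathbb Z$; in particular, an integer lying in no window is a component by itself.

**CE (Component Efficiency).** For every sample $\mathbf X$ and every component $C$,
$$\sum_{i\in C}\hat f_{\mathbf X}(i)=\frac{m_C}{m\delta},\qquad\text{where } m_C=\sum_{i\in C}n(i).$$

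To *shift* $X_l$ is to replace it by a point whose window $W'$ is disjoint from all of $W_1,\dots,W_m$. Equivalently, the new point lies in a bin $J_r$ with $\bar J_r\cap\bar J_s=\emptyset$ for every bin $J_s$ occupied by $\mathbf X$. The resulting sample, again of size $m$, is denoted by $\mathbf X'$.

**F (Fairness).** For every sample $\mathbf X$, every $l$ and all $i,j\in W_l$,
$$\hat f_{\mathbf X}(i)-\hat f_{\mathbf X'}(i)=\hat f_{\mathbf X}(j)-\hat f_{\mathbf X'}(j),$$
where $\mathbf X'$ is obtained by shifting $X_l$.

One may require this equality for every shift of $X_l$, or only for some shift. The theorem holds under both readings, since we verify F for every shift and use only one in proving uniqueness.

**Theorem 2** *For every $\delta>0$ and every integer $k\ge0$, a $\delta$-estimator satisfies CE and F if and only if it is the Shapley estimator.*

**Proof.** By (1), each observation spreads the amount $1/(m\delta)$ over its window, which lies in the component of its bin. So $\hat f^S$ is a $\delta$-estimator satisfying CE. It satisfies F because $\hat f^S_{\mathbf X}-\hat f^S_{\mathbf X'}=(I_{W_l}-I_{W'})/(2mh)$ is constant on $W_l$.

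Conversely, let $\hat f$ satisfy CE and F, and put $g_{\mathbf X}=\hat f_{\mathbf X}-\hat f^S_{\mathbf X}$, an absolutely summable sequence. Call $A\subset\mathbb Z$ *closed* for $\mathbf X$ if it contains every window that it meets. A closed set is a union of components, so by CE the sum of $g_{\mathbf X}$ over it is zero.

We show, for all $\mathbf X$ and all $A$ closed for $\mathbf X$, that $g_{\mathbf X}$ vanishes on $A$. The induction is on the number of windows contained in $A$. Whenever $i,j\in W_l\subset A$, shift $X_l$. The new window $W'$ misses all the old ones, so $A\setminus W'$ is closed for $\mathbf X'$, contains $i$ and $j$, and contains one window fewer. By F and the induction hypothesis,
$$g_{\mathbf X}(i)-g_{\mathbf X}(j)=g_{\mathbf X'}(i)-g_{\mathbf X'}(j)=0.$$
Thus $g_{\mathbf X}$ is constant on every window in $A$ (vacuously if there is none, which starts the induction). The sets $\{i\in A\mid g_{\mathbf X}(i)>0\}$ and $\{i\in A\mid g_{\mathbf X}(i)<0\}$ are therefore closed. Since $g_{\mathbf X}$ sums to zero over each, both are empty. This completes the induction, and $A=\mathbb Z$ gives $\hat f=\hat f^S$. □

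The last step is borrowed from measure theory, where uniqueness of conditional expectation is proved by integrating over the set on which one candidate exceeds the other.

## 4 The error of the Shapley estimator

Now let $X_1,\dots,X_m$ be independent with density $f$, and let
$$MISE=E\int\big(\hat f^S_{\mathbf X}(x)-f(x)\big)^2dx.$$
GMS state the expansion below and refer for its proof to an extended version of their paper. We have not seen that version and make no comparison with it. Our proof uses the Fourier approach to the MISE (Watson and Leadbetter (1963)). For related expansions see Scott (1985) and Hall and Wand (1996).

Write $G^*(t)=\int e^{-\mathrm itx}G(x)\,dx$, and let $c_i=\delta(i+\frac12)$ be the center of $J_i$. Besides Plancherel's identity, we need the following case of the Poisson summation formula: if $G$ is twice continuously differentiable and $G,G',G''$ are integrable, then
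$$\delta\sum_{i\in\mathbb Z}G(c_i)=\sum_{r\in\mathbb Z}(-1)^r\,G^*(2\pi r/\delta).\tag{2}$$

**Theorem 3** *Let $f$ be five times differentiable, with $f,f',\dots,f^{(5)}$ bounded and integrable. Let $k$ and $\delta$ depend on $m$ so that $h\to0$ as $m\to\infty$. Then*
$$\begin{aligned}MISE={}&\frac{\delta^2}{12}\int (f')^2+\left(\frac{h^4}{36}-\frac{h^2\delta^2}{72}-\frac{\delta^4}{960}\right)\int (f'')^2\\&+\frac1{2mh}-\frac1m\int f^2+O(h^5)+O\!\left(\frac hm\right).\end{aligned}$$

**Proof.** Put $b=\delta/2\le h$, and let $f_a(x)$ be the average of $f$ over $[x-a,x+a]$. By (1), $2mh\,\hat f^S_{\mathbf X}(i)$ counts the observations in $\bar J_i=[c_i-h,c_i+h)$, so it is binomial with parameters $m$ and $2hf_h(c_i)$. Hence
$$E\,\hat f^S_{\mathbf X}(i)=f_h(c_i),\qquad E\big(\hat f^S_{\mathbf X}(i)^2\big)=\frac{f_h(c_i)}{2mh}+\Big(1-\frac1m\Big)f_h(c_i)^2.$$
Each real number lies in exactly $2k+1$ of the sets $\bar J_i$, so $\delta\sum_if_h(c_i)=1$. Also $\int_{J_i}f=\delta f_b(c_i)$. Expanding the square gives
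$$MISE=\frac1{2mh}+\int f^2+\delta\sum_{i\in\mathbb Z}G(c_i),\qquad G=\Big(1-\frac1m\Big)f_h^2-2f_hf_b.$$

Averaging commutes with differentiation and increases neither the supremum norm nor the $L^1$ norm. By Leibniz's rule, the continuous functions $G,G',\dots,G^{(5)}$ have $L^1$ norms bounded by a constant $M$ that depends only on $f$. Therefore $|G^*(t)|\le M|t|^{-5}$ for $t\neq 0$, and (2) gives $\delta\sum_iG(c_i)=\int G+O(\delta^5)$.

Next, $f_a^*(t)=s(at)f^*(t)$, where $s(u)=(\sin u)/u=\int_0^1\cos(uy)\,dy$. By Plancherel's identity,
$$MISE=\frac1{2mh}+\frac1{2\pi}\int\Big(Q(t)-\frac{s(ht)^2}m\Big)|f^*(t)|^2dt+O(\delta^5),\tag{3}$$
where
$$Q(t)=1-s(bt)^2+\big(s(ht)-s(bt)\big)^2.$$
The function $s$ is even, it and all its derivatives are bounded by one, and $s(u)=1-u^2/6+u^4/120-\cdots$. Since $b\le h$, Taylor's theorem gives, with absolute constants and for all real $t$,
$$Q(t)=\frac{b^2}3t^2+\left(\frac{(h^2-b^2)^2}{36}-\frac{2b^4}{45}\right)t^4+O(h^6t^6),\qquad s(ht)^2=1+O(h^2t^2).$$
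As $b=\delta/2$, the coefficients of $t^2$ and $t^4$ in $Q$ are $\frac{\delta^2}{12}$ and $\frac{h^4}{36}-\frac{h^2\delta^2}{72}-\frac{\delta^4}{960}$. Substitute in (3) and use
$$\frac1{2\pi}\int t^{2j}|f^*(t)|^2dt=\int (f^{(j)})^2<\infty\qquad(j=0,1,2,3).$$
This yields the stated terms with remainder $O(\delta^5+h^6+h^2/m)$, which suffices because $\delta\le2h$ and $h\to0$. □

## 5 Final discussion

The simplification in Theorem 2 comes from proving a local statement: the two estimators agree on every closed set. An observation that leaves such a set plays no further part in the argument. Consequently, we need not ask whether it was alone in its component, or how the components change when it moves.

The uniqueness argument uses neither the order of the real line nor the shape of the windows, only that a shifted window misses the old ones. It therefore applies unchanged to cubical bins and windows in $\mathbb R^d$.
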